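\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,txfonts}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\sif}{\strictif}
\newcommand{\nsif}{\not\strictif}
\newcommand{\der}{\vartriangleright}
\newcommand{\RCA}{\mathsf{RCA}_0}
\newcommand{\ACA}{\mathsf{ACA}_0}
\newcommand{\Top}{\mathsf{Top}}
\newcommand{\IS}{\mathsf{I}\Sigma^0}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\gn}[1]{\ulcorner #1\urcorner}

\title{The logic of implication and conservation in Reverse Mathematics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mummert, Saadaoui, and Sovine axiomatized the implications and nonimplications of Reverse Mathematics, proving completeness with respect to abstract frames. We extend their language with implication over $\omega$-models and with conservation for $\Pi^0_n$, arithmetical, and $\Pi^1_n$ sentences, and we prove completeness for the intended interpretation. A finite set of such assertions and their negations is true of some sentences of second-order arithmetic, over $\RCA$, if and only if it cannot be refuted with a short list of rules. For conservation levels up to $\Pi^1_1$, we prove a corresponding theorem for $\Pi^1_2$ sentences. Both realizability problems are NP-complete. For the conjunctive fragment, with levels up to $\Pi^1_1$ and without $\omega$-model implication, we also axiomatize the case in which each principle is declared to be arithmetical, $\Pi^1_1$, or $\Pi^1_2$.
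\end{abstract}

\maketitle

\section{Introduction}

Reverse Mathematics compares sentences of second-order arithmetic over the base system $\RCA$~\cite{Simpson}. Three comparisons are in constant use. One may ask whether $\varphi$ implies $\psi$, whether $\varphi$ implies $\psi$ in $\omega$-models, and whether $\varphi$ proves all the consequences of $\psi$ in some class, such as $\Pi^0_2$ or $\Pi^1_1$. Results of the third kind are conservation theorems. In this paper we determine the general laws that connect these relations.

Mummert, Saadaoui, and Sovine~\cite{MSS} treated the first relation. Their \emph{s-logic} has formulas $A\sif B$ and $A\nsif B$, with $A$ and $B$ propositional, and they gave a sound and complete tableau system and a decision procedure for it. Completeness there refers to frames, which are arbitrary nonempty sets of valuations. We strengthen this theorem in two respects. Our language, \emph{c-logic}, expresses all three relations, with conservation at every level $\Pi^0_n$ and $\Pi^1_n$. Our completeness theorems, which concern finite theories, refer to actual sentences over $\RCA$: when the rules do not refute a theory, we construct sentences that behave as it prescribes.

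The logic depends on the base system and on the sentences allowed. For arbitrary sentences over $\RCA$, one rule is needed beyond the elementary ones, and it concerns $\Pi^1_2$ conservation (Theorem~\ref{main}). Over a true computably enumerable extension of $\ACA$, the elementary rules suffice (Corollary~\ref{aca}). For $\Pi^1_2$ sentences over $\RCA$, with conservation levels up to $\Pi^1_1$, the one additional rule is a form of Yokoyama's amalgamation theorem~\cite{Yokoyama} (Theorem~\ref{main2}). Despite the larger language, both realizability problems over $\RCA$ are NP-complete (Theorem~\ref{np}).

The closest earlier work, besides~\cite{MSS}, is that of D'Agostino and Marcone~\cite{DM}. They simplified the tableau system, showed that satisfiability in s-logic is NP-complete, and gave natural deduction systems for three fragments. They keep the language and the semantics of~\cite{MSS}. Completeness for an arithmetical interpretation goes back to Solovay~\cite{Solovay}, and logics of conservation for first-order arithmetic have been studied by H\'ajek and Montagna~\cite{HM} and Beklemishev~\cite{Bek}, among others. Those logics have nested operators. As in~\cite{MSS}, our relations are external and are never nested. Our constructions combine fixed points in the style of Guaspari and Solovay~\cite{Guaspari,Lindstrom}, an extension theorem of Towsner~\cite{Towsner}, and the method of buttons and switches of Hamkins and L\"owe~\cite{HL}. The sentences they produce are artificial.

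One motivation is automated reasoning. The Reverse Mathematics Zoo~\cite{Zoo} draws inferences from conservation facts as well as implications, and such inferences often depend on the syntactic form of a principle. The final section gives complete rules for conjunctions of principles that are declared arithmetical, $\Pi^1_1$, or $\Pi^1_2$, with implication and with conservation up to $\Pi^1_1$ (Theorem~\ref{horn}). We do not axiomatize arbitrary declarations of form in the full language.

\section{Reverse Mathematics, conservation, and c-logic}

In this section we define c-logic and prove the two facts that underlie its nontrivial rules. Unless another theory is named, \emph{model}, \emph{provable}, and \emph{consistent} refer to $\RCA$. We count a sentence as a member of a syntactic class if it is provably equivalent to one. The class of arithmetical sentences is written $\Pi^1_0$.

\begin{definition}[c-formulas]
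The \emph{levels} are the classes
\[
\Pi^0_1<\Pi^0_2<\cdots<\Pi^1_0<\Pi^1_1<\Pi^1_2<\cdots.
\]
An \emph{index} is a level or one of the symbols $\infty$ and $\omega$. A \emph{c-formula} is an expression $A\sif_i B$ (\emph{positive}) or $A\nsif_i B$ (\emph{negative}), where $i$ is an index and $A,B$ are propositional formulas, possibly containing $\top$ and $\bot$. We omit the subscript $\infty$. A \emph{c-theory} is a set of c-formulas.
\end{definition}

\begin{definition}[Interpretations]
For sentences $\varphi,\psi$ of second-order arithmetic and a level $\alpha$, we write
\begin{itemize}
\item $\varphi\sif\psi$ if every model of $\varphi$ satisfies $\psi$;
\item $\varphi\sif_\omega\psi$ if every $\omega$-model of $\varphi$ satisfies $\psi$;
\item $\varphi\sif_\alpha\psi$ if every sentence in $\alpha$ provable from $\psi$ is provable from $\varphi$.
\end{itemize}
An \emph{interpretation} assigns a sentence to each propositional variable. It \emph{realizes} a c-theory if it makes all the formulas of the theory true, with $\nsif_i$ read as the negation of $\sif_i$.
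\end{definition}

Thus $\psi$ is $\alpha$-conservative over $\RCA+\varphi$ exactly when $\varphi\sif_\alpha\varphi\land\psi$. The letters $\alpha,\beta$ always denote levels, and $\check\alpha$ is the class of negations of sentences in $\alpha$. These classes are closed under $\land$ and $\lor$, and $\alpha\cup\check\alpha\subseteq\beta\cap\check\beta$ when $\alpha<\beta$. We will usually work with the following restatement of the definition:
\begin{equation}\label{dual}
\varphi\sif_\alpha\psi\iff\text{each $\sigma\in\check\alpha$ consistent with $\varphi$ is consistent with $\psi$.}
\end{equation}
It yields Montagna's principle:
\begin{equation}\label{mont}
\text{if $\varphi\sif_\alpha\psi$ and $\sigma\in\check\alpha$, then $\varphi\land\sigma\sif_\alpha\psi\land\sigma$.}
\end{equation}

\subsection{Topped models}

The sets computable from a set $X$ in a model form a submodel with the same numbers, the model \emph{generated by} $X$. Quantifying over indices gives, for each sentence $\varphi$, an arithmetical formula $\varphi[X]$ saying that this submodel satisfies $\varphi$. Let $\Top$ be the sentence $\exists X\,\forall Y\,(Y\le_T X)$. Its models are called \emph{topped}.

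\begin{lemma}\label{top}
For every sentence $\varphi$, the sentence $\Top\land\varphi$ is $\Sigma^1_2$. Moreover $\top\sif_{\Pi^1_2}\Top$, and if $\varphi\sif_{\Pi^1_2}\psi$ then $\Top\sif(\varphi\to\psi)$.
\end{lemma}
\begin{proof}
The sentence $\Top\land\varphi$ is equivalent to $\exists X\,(\varphi[X]\land\forall Y\,(Y\le_T X))$. A $\Sigma^1_2$ sentence that holds in a model also holds in the submodel generated by a witness. Finally, $\Top\land\lnot\psi$ is a $\Sigma^1_2$ sentence inconsistent with $\psi$, so by~\eqref{dual} it is inconsistent with $\varphi$.
\end{proof}

\subsection{Amalgamation}

Yokoyama~\cite{Yokoyama}, and independently Ikeda and Tsuboi, showed that the union of two $\Pi^1_2$ theories that are $\Pi^1_1$-conservative extensions of a $\Pi^1_2$ theory is again such an extension; see~\cite[Theorem~2.5]{Towsner}. The standard chain argument gives a variant in which $\varphi$ is arbitrary.

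\begin{lemma}\label{amalg}
If $\pi_1,\dots,\pi_k$ are $\Pi^1_2$ and $\varphi\sif_{\Pi^1_1}\varphi\land\pi_j$ for each $j$, then $\varphi\sif_{\Pi^1_1}\pi_1\land\dots\land\pi_k$.
\end{lemma}
\begin{proof}
Consider the arithmetical sentences, with number and set parameters, true in a given model of $\varphi$. The existential closure of any finite conjunction of them is $\Sigma^1_1$ and consistent with $\varphi$, hence with $\varphi\land\pi_j$. By compactness, the model has an extension that satisfies $\varphi\land\pi_j$ and preserves arithmetical formulas.

Start with a model of $\varphi\land\sigma$, where $\sigma$ is $\Sigma^1_1$, and form a chain of such extensions, using each $j$ infinitely often. By the elementary chain argument, arithmetical formulas are preserved in the union. The union therefore satisfies $\sigma$ and every $\Pi^1_2$ sentence true in infinitely many members of the chain. These include the $\pi_j$ and the axioms of $\RCA$.
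\end{proof}

\section{Deductive systems}

Fix a set $\calP$ of propositional variables. A \emph{$\calP$-interpretation} is one that assigns a $\Pi^1_2$ sentence to each member of $\calP$.

\begin{definition}\label{rules}
The \emph{basic rules} are the following, where $i$ is an index.
\begin{center}
\begin{tabular}{rp{4in}}
I: & Deduce $A\sif B$ when $A\to B$ is a tautology.\\
W: & From $A\sif B$, deduce $A\sif_i B$. From $A\sif_\beta B$, deduce $A\sif_\alpha B$ when $\alpha<\beta$.\\
HS: & From $A\sif_i B$ and $B\sif_i C$, deduce $A\sif_i C$.\\
$\lor$: & From $A\sif_i C$ and $B\sif_i C$, deduce $A\lor B\sif_i C$.\\
$\land$: & From $A\sif_i B$ and $A\sif_i C$, deduce $A\sif_i B\land C$, when $i$ is $\infty$ or $\omega$.\\
$\bot$: & From $A\sif_\alpha\bot$, deduce $A\sif\bot$. With no premises, deduce $\top\nsif_\omega\bot$.
\end{tabular}
\end{center}
There are two additional rules.
\begin{center}
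\begin{tabular}{rp{4in}}
Top: & From $A_j\sif_{\Pi^1_2}B_j$ for $j=1,\dots,k$, deduce both $\top\sif_{\Pi^1_2}F$ and $F\nsif_\omega\bot$, where $F$ is $\bigwedge_j(A_j\to B_j)$.\\
Am: & From $E\sif_{\Pi^1_1}(E\land P_j)\lor C$ for $j=1,\dots,k$, where each $P_j\in\calP$, deduce $E\sif_{\Pi^1_1}(P_1\land\dots\land P_k)\lor C$.
\end{tabular}
\end{center}
A c-theory is \emph{refutable} with a set of rules if these derive from it both $A\sif_i B$ and $A\nsif_i B$, for some $A$, $B$, and $i$.
\end{definition}

\begin{example}
Consider $\{\top\sif_\alpha P,\ \top\sif_\alpha Q,\ \top\nsif_{\Pi^0_1}P\land Q\}$. For $\alpha=\Pi^1_2$ it is refutable using (Top). For $\alpha=\Pi^1_1$ and $P,Q\in\calP$ it is refutable using (Am), with $E=\top$ and $C=\bot$. We return to $\alpha=\Pi^1_0$ in Example~\ref{exar}.
\end{example}

\begin{theorem}[Soundness]\label{sound}
The basic rules and (Top) preserve truth under every interpretation. Rule (Am) preserves truth under every $\calP$-interpretation.
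\end{theorem}
\begin{proof}
The basic rules are immediate from the definitions. Given the premises of (Top), Lemma~\ref{top} yields $\Top\sif F$ and hence $\top\sif_{\Pi^1_2}F$. The computable sets form a topped $\omega$-model, so $F\nsif_\omega\bot$.

Assume the premises of (Am), and let $\sigma\in\Sigma^1_1$ be consistent with $E$ but not with $C$. By~\eqref{mont}, $E\land\sigma\sif_{\Pi^1_1}E\land\sigma\land P_j$ for each $j$. Lemma~\ref{amalg} shows that $\sigma$ is consistent with $P_1\land\dots\land P_k$.
\end{proof}

We next extract a finite structure from an irrefutable theory. Let $\Gamma$ be a finite c-theory. Valuations are taken on the variables of $\Gamma$, and a propositional formula in these variables is identified with the set of valuations satisfying it. List the negative formulas of $\Gamma$ whose index is a level as
\[
A_j\nsif_{\alpha_j}B_j\qquad(1\le j\le r).
\]
A set $U$ of valuations is \emph{$\alpha$-closed} if, for each $A\sif_\beta B$ in $\Gamma$ with $\beta\ge\alpha$, it meets $B$ whenever it meets $A$. Unions of $\alpha$-closed sets are $\alpha$-closed.

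\begin{definition}[Frames]
A \emph{frame} for $\Gamma$ consists of a set $W$ of valuations and nonempty subsets $W_\omega,U_1,\dots,U_r$ of $W$ such that:
\begin{enumerate}
\item $W\cap A\subseteq B$ for each $A\sif B$ in $\Gamma$, and $W\cap A\not\subseteq B$ for each $A\nsif B$ in $\Gamma$. The same holds for $W_\omega$ and the formulas with index $\omega$.
\item $W$ is $\Pi^0_1$-closed. Each $U_j$ is $\alpha_j$-closed, meets $A_j$, and is disjoint from $B_j$.
\end{enumerate}
A valuation is \emph{rigid} if it satisfies $A\to B$ for each $A\sif_\beta B$ in $\Gamma$ with $\beta\ge\Pi^1_2$. The frame is \emph{rigid} if there is a rigid valuation in $W_\omega$ and in each $U_j$ with $\alpha_j\le\Pi^1_2$.

A \emph{ladder} for a set $U$ is a sequence $H_1,\dots,H_m$ of sets, not necessarily disjoint, with union $U$ and with two properties. Each $H_1\cup\dots\cup H_n$ is $\Pi^1_1$-closed. Each $H_n$ has a \emph{leader}, that is, a member making true every variable of $\calP$ that is true somewhere in $H_n$. The frame is \emph{laddered} if $W$ and all the $U_j$ have ladders.
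\end{definition}

Condition (1) is the notion of satisfaction used in~\cite{MSS}.

\begin{lemma}\label{frames}
If $\Gamma$ is not refutable with the basic rules, it has a frame. If it is not refutable with the basic rules and (Top), it has a rigid frame. If it has no level above $\Pi^1_1$ and is not refutable with the basic rules and (Am), it has a laddered frame.
\end{lemma}
\begin{proof}
Write $A\der_i B$ if $A\sif_i B$ is derivable from $\Gamma$ in the system at hand. By (I), (W), and (HS), this depends only on $A$ and $B$ as sets of valuations. Let $U(i,B)$ be the set of valuations $v$ for which $v\der_i B$ fails. It is disjoint from $B$. By $(\lor)$,
\begin{equation}\label{meet}
A\der_i B\iff A\cap U(i,B)=\varnothing.
\end{equation}
Put $W=U(\infty,\bot)$, $W_\omega=U(\omega,\bot)$, and $U_j=U(\alpha_j,B_j)$. Every $U(i,B)$ is contained in $W$, and $W_\omega$ is nonempty by $(\bot)$. If $A\der B$ and $v\in A\setminus B$, then $v\der v\land B$ by $(\land)$, so $v\notin W$. If $A\der B$ fails, then~\eqref{meet} gives a member of $(W\cap A)\setminus B$. The same arguments apply with index $\omega$, so condition (1) holds.

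Call $U$ \emph{$\alpha$-saturated} if it meets $B$ whenever it meets $A$ and $A\der_\alpha B$. By (W), such a set is $\beta$-saturated for all $\beta\ge\alpha$, and hence $\alpha$-closed. Each $U(\alpha,B)$ is $\alpha$-saturated, by~\eqref{meet} and (HS). Rule $(\bot)$ gives $W=U(\Pi^0_1,\bot)$, and $U_j$ meets $A_j$ by~\eqref{meet}. This proves (2).

Suppose that (Top) is available, and let $F$ be the set of rigid valuations. Then $\top\der_{\Pi^1_2}F$, so $F$ meets each $U_j$ with $\alpha_j\le\Pi^1_2$. Also $F\der_\omega\bot$ fails, so $F$ meets $W_\omega$.

Suppose that (Am) is available. It suffices to show, by induction on size, that each $\Pi^1_1$-saturated set $U$ has a ladder. The empty set has the empty ladder. Otherwise, choose a maximal $\Pi^1_1$-saturated proper subset $U'$ of $U$, and let $E=U\setminus U'$. For $u\in E$, the set $U(\Pi^1_1,u\lor\lnot U)$ is saturated and contained in $U\setminus\{u\}$. So is its union with $U'$, and by maximality it is contained in $U'$. Thus $E\der_{\Pi^1_1}u\lor\lnot U$, by~\eqref{meet}.

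It follows that $E\der_{\Pi^1_1}(E\land P)\lor\lnot U$ for every $P\in\calP$ that is true somewhere in $E$. By (Am) and the saturation of $U$, some $g\in U$ makes all these variables true. Append $E\cup\{g\}$, with leader $g$, to a ladder for $U'$.
\end{proof}

\section{Sentences with prescribed conservation properties}

This section supplies the sentences from which our interpretations are assembled. A \emph{partition} is a finite family of sentences, exactly one of which holds in each model. Throughout, $T$ is a consistent computably enumerable extension of $\RCA$, given with a primitive recursive proof predicate.

A \emph{truth formula} over $T$ for $\Sigma^0_n$ or $\Sigma^1_n$ is a formula $\Tr(x)$ of that class such that $T\vdash\Tr(\gn\sigma)\leftrightarrow\sigma$ for every prenex sentence $\sigma$ of the class. Each $\Sigma^0_n$ with $n\ge1$ has a truth formula over $\RCA$~\cite[Section~I.1(d)]{HP}.

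\subsection{Two fixed points}

The next two lemmas adapt familiar constructions of partially conservative sentences~\cite{Guaspari,Lindstrom}. We give proofs because $\RCA$ has neither induction nor collection for the formulas involved.

\begin{lemma}\label{dial}
Let $\tau(x)$ be a formula and $(\chi_u)_{u\in U}$ a partition. There is a partition $(\varphi_u)_{u\in U}$ such that:
\begin{enumerate}
\item[(a)] for each $k\in\omega$, if $T+\tau(k)$ is consistent, so is each $T+\tau(k)+\varphi_u$;
\item[(b)] $\varphi_u\leftrightarrow\chi_u$ holds in every $\omega$-model of $T$.
\end{enumerate}
If $\tau$ and the $\chi_u$ are arithmetical, so are the $\varphi_u$.
\end{lemma}
\begin{proof}
A \emph{challenge to $u$} is a code for $u$, a number $k$, and a $T$-proof of $\varphi_u\to\lnot\tau(k)$. It is \emph{active} if $\tau(k)$ holds. By simultaneous diagonalization, let $\varphi_u$ say: either there is a least active challenge and it is a challenge to $u$, or there is no least active challenge and $\chi_u$ holds. These sentences form a partition.

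If a model of $T$ had a standard active challenge, it would have a least one, say with data $u,k$. The model would then satisfy $\varphi_u\land\tau(k)$, contrary to the proof coded by that challenge. So no standard challenge is active in any model of $T$. Both (a) and (b) follow.
\end{proof}

When (b) is not needed, we take one $\chi_u$ to be $\top$ and the rest to be $\bot$.

\begin{lemma}\label{regions}
Let $\Lambda$ be a finite set of levels and let $\alpha_1,\dots,\alpha_r$ be levels. Suppose that $\check\alpha_j$ has a truth formula over $T$ whenever $\alpha_j\ge\Pi^1_1$. There are sentences $\rho_j\in\Sigma^0_1$ and $R_j\in\check\alpha_j$ such that:
\begin{enumerate}
\item[(a)] the $\rho_j$ are pairwise inconsistent and false in all $\omega$-models, and $R_j$ implies $\rho_j$ and is consistent with $T$;
\item[(b)] if $\alpha\in\Lambda$, $\alpha<\alpha_j$, and $\sigma\in\check\alpha$ is consistent with $T+\rho_j$, then $\sigma$ is consistent with $T+\rho_j+\lnot R_j$.
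\end{enumerate}
\end{lemma}
\begin{proof}
Following Kripke~\cite{Kripke}, take a program that searches for a $j\in\{1,\dots,r\}$ and a $T$-proof that the program does not output $j$, and then outputs that $j$. It never halts, because $T$ is consistent and proves all true $\Sigma^0_1$ sentences. Let $\rho_j$ say that it outputs $j$. Then $T_j=T+\rho_j$ is consistent.

If $\alpha_j=\Pi^0_1$, let $R_j=\rho_j$. Otherwise define a class $\Sigma$ as follows. If $\alpha_j=\Pi^1_0$, it is $\Sigma^0_N$ for an $N\ge2$ exceeding every $n$ with $\Pi^0_n\in\Lambda$. In the other cases it is $\check\alpha_j$. Thus $\Sigma\subseteq\check\alpha_j$, and $\Sigma$ includes each level $\alpha$ in (b). Write its truth formula as $\exists Z\,\theta(x,Z)$, where $Z$ is a number variable and $\theta\in\Pi^0_{n-1}$, or $Z$ is a set variable and $\theta\in\Pi^1_{n-1}$. Let $R_j\in\Sigma$ be a fixed point saying:
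\begin{quote}
$\rho_j$ holds, and there are $p$ and $Z$ such that $p$ is a $T_j$-proof of $\lnot R_j$, and $\theta(\gn\tau,(Z)_q)$ holds whenever $q<p$ is a $T_j$-proof of $\lnot R_j\to\tau$ with $\tau$ a prenex sentence in $\Sigma$.
\end{quote}
Suppose that $T_j$ proved $\lnot R_j$, with proof $p$. It would then prove each of the finitely many sentences $\tau$ arising from $q<p$, and hence prove $R_j$. So $R_j$ is consistent with $T$.

Now suppose that $q$ is a $T_j$-proof of $\lnot R_j\to\tau$, with $\tau\in\Sigma$ prenex. In a model of $T+R_j$ the witness $p$ is nonstandard, so $q<p$ and $\tau$ holds. Thus $T_j\vdash\tau$. Taking $\tau$ equivalent to $\lnot\sigma$ proves (b).
\end{proof}

\subsection{Truth formulas}

The usual truth formulas for $\Sigma^1_n$ require $\ACA$. We obtain them in a $\Pi^1_1$-conservative extension of $\RCA$ from the following theorem. Here $\IS_n$ is $\Sigma^0_n$ induction with set parameters, expressed as a single $\Pi^1_1$ sentence.

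\begin{theorem}[{Towsner~\cite[Theorem~3.3]{Towsner}}]\label{tow}
Let $n\ge1$, let $(M,\mathcal S)$ be a countable model of $\RCA+\IS_n$, and let $Z$ be any subset of $M$. There is a model $(M,\mathcal S')$ of $\RCA+\IS_n$ with $\mathcal S\subseteq\mathcal S'$ in which $Z$ is $\Delta^0_{n+1}$-definable with parameters.
\end{theorem}

Let $S_n$ be $\IS_n\land\lnot\IS_{n+1}$. Let $\Theta_n$ say, using a universal formula, that every $\Pi^0_{n+1}$-definable class of numbers is $\Sigma^0_{n+1}$-definable, with parameters allowed in both definitions. This is a $\Pi^1_2$ sentence provable in $\ACA$. By induction on formulas, in a model of $\Theta_n$ every arithmetically definable class is $\Sigma^0_{n+1}$-definable with parameters. The use of Theorem~\ref{tow} to define satisfaction relations comes from~\cite[Section~4]{Towsner}.

\begin{lemma}\label{truth}
Let $n\ge1$.
\begin{enumerate}
\item[(a)] $\IS_n\sif_{\Pi^1_1}S_n\land\Theta_n$. In particular, $\top\sif_{\Pi^1_1}\Theta_1$.
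\item[(b)] Each $\Sigma^1_k$ with $k\ge1$ has a truth formula over $\RCA+\Theta_n$.
\item[(c)] For each nonempty finite set $H$ there is a partition $(\varphi_u)_{u\in H}$ such that $\IS_n\sif_{\Pi^1_1}S_n\land\Top\land\varphi_u$ for all $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take a countable nonstandard model of $\IS_n\land\sigma$, where $\sigma$ is $\Sigma^1_1$. Apply Theorem~\ref{tow} countably many times, keeping the models countable. Use it first on the standard cut, and then on every class that is arithmetically definable in one of the models constructed. The union satisfies $\sigma\land S_n\land\Theta_n$.

(b) For arithmetical $\theta$, let $\Tr_n(\gn{\exists X\,\theta})$ say that there are a set $X$ and a $\Sigma^0_{n+1}$-definable class that obeys Tarski's conditions, relative to $X$, for the subformulas of $\theta$ and declares $\theta$ true. This is one $\Sigma^1_1$ formula, since the class is given by its parameters. For each standard $\theta$, external induction on subformulas shows that $\RCA$ proves $\Tr_n(\gn{\exists X\,\theta})\to\exists X\,\theta$. The converse follows from $\Theta_n$, because satisfaction for the finitely many subformulas of $\theta$ is arithmetical in $X$. The construction allows further set parameters, so negation and set quantifiers give the result for every $k$.

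(c) Apply Lemma~\ref{dial} to $\tau=\Tr_n$ and $T=\RCA+S_n+\Top$, which is consistent by (a) and Lemma~\ref{top}. Let $\sigma\in\Sigma^1_1$ be consistent with $\IS_n$. By (a) and (b), the $\Sigma^1_2$ sentence $S_n\land\Tr_n(\gn\sigma)$ is consistent. It is therefore consistent with $\Top$, and so with $\Top\land\varphi_u$. Finally, $\Tr_n(\gn\sigma)$ implies $\sigma$ over $\RCA$ alone.
\end{proof}

\subsection{Realizing finite preorders}

For interpretations by $\Pi^1_2$ sentences we must enlarge a model while keeping prescribed $\Pi^1_1$ sentences true. We do this with the columns of a $1$-generic set. For a finite set $s$, write $G_s=\{\langle i,x\rangle\in G:i\in s\}$. The next lemma is classical for the standard numbers (see~\cite{Jockusch} for background), and we check that $\Sigma^0_1$ induction suffices.

\begin{lemma}\label{generic}
There is an arithmetical formula without parameters that defines, in the first-order part $M$ of any model, a class $G$ with the following properties. The classes computable from $G$ form a model with first-order part $M$. In that model, for all $M$-finite sets $s$ and $t$:
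\begin{enumerate}
\item[(a)] if $X\le_T G_s$ and $X\le_T G_t$, then $X\le_T G_{s\cap t}$;
\item[(b)] $G_s\le_T G_t$ if and only if $s\subseteq t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Work in $M$, and let $E_e$ be the $e$th computably enumerable set of binary strings. A \emph{run} for a binary string $b$ of length $n$ is a sequence $\tau_0,\dots,\tau_n$ starting with the empty string, where $\tau_{e+1}=\tau_e0$ if $b(e)=0$, and $\tau_{e+1}$ is the first proper extension of $\tau_e$ enumerated into $E_e$ if $b(e)=1$. Having a run is a $\Sigma^0_1$ property, and the zero string has one. By $\Sigma^0_1$ induction there is a lexicographically greatest string $b_n$ of length $n$ with a run. Padding with zeros shows that the $b_n$ extend one another, and that their union $b$ has $b(e)=1$ exactly when $\tau_e$ has a proper extension in $E_e$. Let $G=\bigcup_e\tau_e$. For each $e$, some initial segment of $G$ belongs to $E_e$ or has no extension in $E_e$.

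The initial segments of $G$ are coded in $M$. Hence a $\Sigma^0_1$ formula $\varphi(x,G)$ says that $G$ has an initial segment in $E_{e(x)}$, where $e(x)$ is primitive recursive in $x$ and the parameters, and $E_{e(x)}$ is closed under extension. This is equivalent to $b(e(x))=1$. So $\{x<a:\varphi(x,G)\}$ is coded for every $a$, and $\Sigma^0_1$ induction holds relative to $G$. The classes computable from $G$ therefore form a model~\cite[Lemma~IX.1.8]{Simpson}.

For (a), suppose that $X=\Phi^{G_s}=\Psi^{G_t}$. For a string $\tau$, let $\tau_s$ result from changing its entries outside the columns in $s$ to zero. By genericity, some initial segment $\gamma$ of $G$ has no extension $\tau$ for which $\Phi^{\tau_s}$ and $\Psi^{\tau_t}$ converge to different values on some input. To compute $X(x)$ from $G_{s\cap t}$, search for a $\tau\supseteq\gamma$ that agrees with $G$ on the columns in $s\cap t$ and makes $\Phi^{\tau_s}(x)$ converge. The search succeeds. If the value were wrong, we could take a long initial segment of $G$ and overwrite its columns in $s\setminus t$ by $\tau$, where $\tau$ is defined. This would be an extension of $\gamma$ of the excluded kind.

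For (b), if $G_s\le_T G_t$ and $i\in s\setminus t$, then $G_{\{i\}}$ is computable by (a). This is impossible, because the strings that disagree with a given computable set in column $i$ form a dense computably enumerable set. The converse is clear.
\end{proof}

A \emph{cluster} of a preorder is a class of the relation $x\le y\le x$. A \emph{chain} is a possibly empty set of pairwise comparable points. The passage from sets to chains in the next proof follows the labeling of finite frames by independent buttons in~\cite{HL}.

\begin{theorem}[Realization]\label{real}
Let $K$ be a finite preorder with a least and a greatest element, and let a point, called the leader, be chosen in each cluster. There is a partition $(\psi_x)_{x\in K}$ such that, writing $\psi_Y=\bigvee_{x\in Y}\psi_x$:
\begin{enumerate}
\item[(a)] $\psi_Y$ is $\Sigma^1_1$ if $Y$ is upward closed;
\item[(b)] $\psi_Y$ is $\Pi^1_2$ if $Y$ contains the leader of every cluster that it meets;
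\item[(c)] $\psi_x\sif_{\Pi^1_1}\psi_y$ whenever $x\le y$;
\item[(d)] $\top\sif_{\Pi^1_0}\psi_y$ for every $y$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the points of $K$ to be $0,\dots,k-1$. For $s\subseteq K$ put $G(s,n)=G_{s\cup[k,k+n)}$, and let $D_s$ be the $\Pi^1_1$ sentence
\[
\forall X\,\exists n\,(X\le_T G(s,n)).
\]
Here $G$ is replaced by its definition, and need not be a set of the model. By Lemma~\ref{generic}, $D_s\land D_t$ implies $D_{s\cap t}$. Call a model \emph{small} if it satisfies $D_s$ for some chain $s$. There is then a least $s$ for which $D_s$ holds, its \emph{support}, and this is a chain. If $s$ is a chain, the model generated by $G(s,n)$ is small with support $s$, by Lemma~\ref{generic}(b).

We assign to each model a cluster $C$ and a point $x\in C$, and let $\psi_x$ express that the point is $x$. Number the points of each cluster $C$ by the residues modulo $|C|$.
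\begin{itemize}
\item For a small model with support $s$, let $C$ be the highest cluster meeting $s$, or the least cluster if $s=\varnothing$. If the model is generated by some $G(s,n)$, then $n$ is unique by Lemma~\ref{generic}(b), and we take the point numbered $n\bmod|C|$. Otherwise we take the leader.
\item For any other model, let $C$ be the greatest cluster. Fix a partition $(\varphi_x)_{x\in C}$ from Lemma~\ref{truth}(c) with $n=1$. In a topped model we take the $x$ for which $\varphi_x$ holds. Otherwise we take the leader.
\end{itemize}

If $Y$ is downward closed and $\varnothing\ne Y\ne K$, then $\psi_Y$ is equivalent to the disjunction of the $D_s$ over chains $s\subseteq Y$. This gives (a). Consequently $\psi_C$ is $\Sigma^1_2$ for each cluster $C$. If $x$ is not a leader, then $\psi_x$ implies $\Top$, so it is $\Sigma^1_2$ by Lemma~\ref{top}. The complement of a set as in (b) is a union of clusters and points that are not leaders, which gives (b).

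For (c), let $\sigma\in\Sigma^1_1$ hold in a model of $\psi_x$. Suppose first that the model is small with support $s$. Then $\sigma$ has a witness computable from some $G(s,n)$. The set $t=s\cup\{y\}$ is a chain whose highest cluster is that of $y$. For $n'\ge n$ with the appropriate residue, the model generated by $G(t,n')$ satisfies $\sigma\land\psi_y$. If the model is not small, then $y$ is in the greatest cluster. Not being small is a $\Sigma^1_1$ condition, so Lemma~\ref{truth}(c) gives a model of $\sigma\land\Top\land\varphi_y$ that is not small.

For (d), over the first-order part of any model, take the model generated by $G(\{y\},n)$ for an appropriate $n$.
\end{proof}

\section{Completeness and decidability}

We now turn frames into interpretations. A \emph{coloring} is a partition indexed by valuations, and the \emph{color} of a model is the index of the sentence it satisfies. A coloring determines an interpretation: the variable $P$ says that the color makes $P$ true. A model then satisfies $A$ exactly when its color lies in $A$.

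One coloring will serve for the $\omega$-models in both completeness theorems. Enumerate $W_\omega$ in any order as $w_0,\dots,w_l$. Let $J_k$ be the $\Sigma^1_1$ sentence asserting that the jump hierarchy $0^{(\omega\cdot k)}$ exists. Give a model the color $w_k$ for the least $k<l$ such that $J_{k+1}$ fails, or $w_l$ if there is none, and call this coloring $\chi$. Its sentences are Boolean combinations of $\Sigma^1_1$ sentences. The sets arithmetical in $0^{(\omega\cdot k)}$ form an $\omega$-model of $\ACA$ with color $w_k$, for $k\le l$, and the standard model has color $w_l$.

\begin{theorem}[Completeness]\label{main}
For a finite c-theory $\Gamma$, the following are equivalent:
\begin{enumerate}
\item some interpretation realizes $\Gamma$;
\item $\Gamma$ is not refutable with the basic rules and (Top);
\item $\Gamma$ has a rigid frame.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{sound} and Lemma~\ref{frames}, it remains to realize $\Gamma$ given a rigid frame. Put $\Theta=\Theta_1$ and $T=\RCA+\Theta$. Take $\rho_j,R_j$ from Lemma~\ref{regions}, with $\Lambda$ the set of levels in $\Gamma$. Let $R_0=\lnot(R_1\lor\dots\lor R_r)$ and $U_0=W$. Note that $\rho_j\land\lnot R_j$ implies $R_0$.

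Choose $N$ so that $\Sigma^1_N$ contains $R_0,\dots,R_r$ and includes $\check\alpha$ for all $\alpha\in\Lambda$. For $0\le j\le r$, apply Lemma~\ref{dial} to a truth formula for $\Sigma^1_N$ to obtain a partition $(\varphi^j_u)_{u\in U_j}$. For $j=0$, arrange that it agrees with $\chi$ in $\omega$-models of $T$, taking $\chi_u=\bot$ for $u\notin W_\omega$. Then:
\begin{quote}
$(*)$ If $\sigma\in\Sigma^1_N$ is consistent with $\Theta\land R_j$, it is consistent with $\Theta\land R_j\land\varphi^j_u$ for every $u\in U_j$.
\end{quote}
Choose a rigid $t_0\in W_\omega$. For $j\ge1$, choose a rigid $t_j\in U_j$ if $\alpha_j\le\Pi^1_2$, and put $t_j=t_0$ otherwise. Give a model the color
\[
\begin{cases}
u & \text{if it satisfies }\Theta\land R_j\land\varphi^j_u,\\
t_j & \text{if it satisfies }\lnot\Theta\land\rho_j,\\
t_0 & \text{if it satisfies $\lnot\Theta$ and no $\rho_j$.}
\end{cases}
\]
We check the formulas of $\Gamma$.

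\textbf{Case 1:} the index is $\infty$ or $\omega$. The sentence $\Theta\land R_0$ is true, so by $(*)$ the colors of models are exactly the members of $W$. No $\omega$-model satisfies any $\rho_j$, so the colors of $\omega$-models are exactly the members of $W_\omega$. The first frame condition applies.

\textbf{Case 2:} the formula is $A_j\nsif_{\alpha_j}B_j$. Let $\sigma$ be $R_j$ if $\alpha_j\le\Pi^1_2$, and $R_j\land\Theta$ otherwise. Then $\sigma\in\check\alpha_j$, and the colors of its models are exactly the members of $U_j$. So $\sigma$ is consistent with $A_j$ and not with $B_j$.

\textbf{Case 3:} the formula is $A\sif_\alpha B$. Let $\sigma\in\check\alpha$ hold in a model $\mathcal M$ with color in $A$. We need a model of $\sigma$ with color in $B$. If $\mathcal M\vDash\lnot\Theta$ and $\alpha\ge\Pi^1_2$, then $\mathcal M$ itself will do, because its color is rigid.

Otherwise there is a model $\mathcal N$ of $\sigma\land\Theta$ that satisfies the same $\rho_j$ as $\mathcal M$. Indeed, we take $\mathcal N=\mathcal M$ if $\mathcal M\vDash\Theta$, and in the remaining case $\alpha\le\Pi^1_1$ and Lemma~\ref{truth}(a) applies. Let $\mathcal N\vDash R_j$.

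If $j=0$, or if $j\ge1$ and $\alpha<\alpha_j$, then $\sigma$ is consistent with $\Theta\land R_0$, in the second case by Lemma~\ref{regions}(b). Since $W$ meets $A$, it meets $B$, and $(*)$ gives the desired model.

If $j\ge1$ and $\alpha\ge\alpha_j$, then the color of $\mathcal M$ lies in $U_j$. This is clear when $\mathcal M\vDash\Theta$. When $\mathcal M\vDash\lnot\Theta$, the color is $t_j$ and $\alpha_j\le\Pi^1_1$. So the $\alpha_j$-closed set $U_j$ meets $B$, and again $(*)$ applies.
\end{proof}

\begin{corollary}\label{aca}
Let $T$ be a computably enumerable extension of $\ACA$ that is true in the standard model, and interpret c-formulas over $T$ in place of $\RCA$. A finite c-theory is realizable if and only if it is not refutable with the basic rules.
\end{corollary}
\begin{proof}
The basic rules remain sound. Since $T\vdash\Theta$, the preceding construction carried out over $T$ never uses the $t_j$, so it applies to any frame. We need only a replacement for $\chi$, and one exists provided that the $\omega$-models of $T$ have infinitely many complete theories. If they had finitely many, some sentence $\varphi$ would isolate the theory of the standard model among them. Second-order truth would then be truth in all countable $\omega$-models of $T+\varphi$. That is a $\Pi^1_1$ property, contrary to Tarski's theorem.
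\end{proof}

\begin{theorem}[Completeness for $\Pi^1_2$ sentences]\label{main2}
For a finite c-theory $\Gamma$ with no level above $\Pi^1_1$, the following are equivalent:
\begin{enumerate}
\item some $\calP$-interpretation realizes $\Gamma$;
\item $\Gamma$ is not refutable with the basic rules and (Am);
\item $\Gamma$ has a laddered frame.
\end{enumerate}
\end{theorem}
\begin{proof}
Again it remains to prove that (3) implies (1). Apply Lemma~\ref{regions} with $T=\RCA$ and $\Lambda$ the set of levels in $\Gamma$, using $\Pi^0_1$ in place of each $\alpha_j$ that equals $\Pi^1_1$. The $R_j$ are then arithmetical. Let $R_0=\lnot(R_1\lor\dots\lor R_r)$. Fix a ladder $H_1,\dots,H_m$ for $W$, and let $\eta$ be the arithmetical sentence $\IS_{m+1}[\varnothing]$. We call the members of the partition
\[
R_1,\ \dots,\ R_r,\quad R_0\land\lnot\eta,\quad R_0\land\eta
\]
\emph{regions}. The \emph{palette} of $R_j$ is $U_j$ if $j\ge1$ and $\alpha_j\le\Pi^1_0$. Every other region has palette $W$. We color each region from its palette so that:
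\begin{enumerate}
\item[(i)] within the region, each variable in $\calP$ is equivalent to a $\Pi^1_2$ sentence;
\item[(ii)] if $A\sif_{\Pi^1_1}B$ is in $\Gamma$, each $\Sigma^1_1$ sentence true in a model of the region with color in $A$ is true in one with color in $B$;
\item[(iii)] each arithmetical sentence consistent with the region has models in the region of every color in the palette.
\end{enumerate}

For a region other than $R_0\land\eta$, choose a ladder $(H'_n)$ for its palette. If the region is $R_j$ with $\alpha_j=\Pi^1_1$, use a ladder for $U_j$ followed by a ladder for $W$, which is again a ladder for $W$. Let $K$ consist of the pairs $(n,u)$ with $u\in H'_n$, where $(n,u)\le(n',u')$ means $n\ge n'$. Its clusters correspond to the sets $H'_n$ and inherit their leaders. Apply Theorem~\ref{real}, and give models of $\psi_{(n,u)}$ the color $u$. Parts (b), (c), and (d) of that theorem give (i), (ii), and (iii), using~\eqref{mont} and the closure of the sets $H'_1\cup\dots\cup H'_n$.

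The region $R_0\land\eta$ contains all the $\omega$-models, and here we use the induction hierarchy. Every model satisfies exactly one of $S_1,\dots,S_m,\IS_{m+1}$. Color models of $\IS_{m+1}$ by $\chi$. Color topped models of $S_n$ by the partition that Lemma~\ref{truth}(c) provides for $n$ and $H_n$. Give the other models of $S_n$ the leader of $H_n$.

For $P\in\calP$, the sentence $S_n\land\lnot P$ is equivalent in this coloring to $S_n$ if the leader of $H_n$ makes $P$ false, and otherwise it implies $\Top$. Either way it is $\Sigma^1_2$, as is $\IS_{m+1}\land\lnot P$. This proves (i). For (ii), a model with color in $A$ satisfies $\IS_n$ for some $n$ such that $H_n$ meets $B$, by the definition of a ladder. Apply Lemma~\ref{truth}(c) to the conjunction of $R_0\land\eta$ with the given $\Sigma^1_1$ sentence. For (iii), first pass to the submodel of computable sets, which satisfies $\IS_{m+1}$ by $\eta$, and then apply Lemma~\ref{truth}(c).

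Since the regions are arithmetical, (i) shows that the combined coloring determines a $\calP$-interpretation. The colors of models are exactly those in $W$, and the colors of $\omega$-models are exactly those in $W_\omega$. This handles the indices $\infty$ and $\omega$, and (ii) handles positive formulas of level $\Pi^1_1$.

Let $A\sif_\alpha B$ be in $\Gamma$ with $\alpha\le\Pi^1_0$, and let $\sigma\in\check\alpha$ hold in a model with color in $A$. If that model satisfies some $R_j$ with $\alpha<\alpha_j\le\Pi^1_0$, then $\sigma$ is consistent with $R_0$ by Lemma~\ref{regions}(b), and the palette $W$ meets $B$. Otherwise the palette of the model's own region is $\alpha$-closed, so it meets $B$. In both cases (iii) gives a model of $\sigma$ with color in $B$.

Finally, consider $A_j\nsif_{\alpha_j}B_j$. If $\alpha_j\le\Pi^1_0$, let $\sigma=R_j$. If $\alpha_j=\Pi^1_1$, let $\sigma=R_j\land\psi_Y$, where $Y$ is the upward closed set of points coming from the ladder for $U_j$. Then $\sigma\in\check\alpha_j$, and its models have exactly the colors in $U_j$.
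\end{proof}

Both theorems characterize consequence. A c-formula holds under all the relevant realizations of a finite theory if and only if adding its negation makes the theory refutable. They also cover interpretations by true sentences. In both constructions the standard model has color $w_l$, which was an arbitrary member of $W_\omega$. So if $P_1,\dots,P_k$ are the variables of $\Gamma$, a realization by true sentences exists exactly when $\Gamma\cup\{P_1\land\dots\land P_k\nsif_\omega\bot\}$ is not refutable.

\begin{corollary}
A finite s-theory is satisfiable in the sense of~\cite{MSS} if and only if it is realized by $\Pi^1_2$ sentences over $\RCA$, with every nonimplication witnessed by an $\omega$-model.
\end{corollary}
\begin{proof}
Given a realization, the valuations arising from models satisfy the theory. Conversely, let a nonempty set $W$ of valuations satisfy it. Add a copy of each formula with index $\omega$, put $W_\omega=W$, and apply Theorem~\ref{main2} with a ladder of singletons and all variables in $\calP$.
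\end{proof}

\begin{example}\label{exar}
Let $P,Q\in\calP$. The theory $\{\top\sif_{\Pi^1_0}P,\ \top\sif_{\Pi^1_0}Q,\ \top\nsif_{\Pi^0_1}P\land Q\}$ has the frame $W=P\lor Q$, $W_\omega=P\land Q$, $U_1=W\setminus W_\omega$, with ladders of singletons. So there are two true $\Pi^1_2$ sentences, each arithmetically conservative over $\RCA$, whose conjunction is not $\Pi^0_1$-conservative.
\end{example}

\begin{example}
Finiteness cannot be dropped from Theorems~\ref{main} and~\ref{main2}. The theory consisting of $P\nsif_{\Pi^1_0}Q$ and all the formulas $P\sif_{\Pi^0_n}Q$ has no realization. Each finite part containing the negative formula has a rigid, laddered frame, with $W=W_\omega=P$ and $U_1=P\land\lnot Q$. Thus realizability, unlike satisfiability in s-logic, is not compact.
\end{example}

\begin{theorem}[Decidability]\label{np}
Realizability of finite c-theories is NP-complete. So is realizability by $\calP$-interpretations for finite c-theories with no level above $\Pi^1_1$, where the input marks the variables in $\calP$.
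\end{theorem}
\begin{proof}
The theory $\{A\nsif\bot\}$ is realizable if and only if $A$ is satisfiable, so both problems are NP-hard. The conditions on frames and ladders can be checked in polynomial time. It therefore suffices to shrink a frame to polynomial size.

In $W_\omega$, keep a witness for each negative formula with index $\omega$, and one further valuation, rigid if possible. In $U_j$, keep a member of $A_j$, and a rigid valuation if there is one. In $W$, keep a witness for each negative formula with index $\infty$, and everything that is eventually kept in the other sets. In addition, for each $A\sif_\beta B$ in $\Gamma$, keep a member of $B$ in each of $U_1,\dots,U_r,W$ that meets $B$. The result is a frame, and it is rigid if the original was.

For a laddered frame, process the $U_j$ first and $W$ last. Retain each kept valuation in a term of the ladder containing it, choosing the member of $B$ from the first term that meets $B$ and retaining it there. Then add the leader of each term used, and delete the unused terms. The initial unions remain $\Pi^1_1$-closed. In both cases $O(|\Gamma|^2)$ valuations are kept.
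\end{proof}

\section{A fragment with syntactic forms}

In this section each variable is assigned a \emph{form}, which is $\Pi^1_0$, $\Pi^1_1$, or $\Pi^1_2$. An interpretation \emph{respects forms} if it sends each variable to a sentence of the assigned class. With this information, conservation results can yield new implications and nonimplications.

\begin{definition}\label{rules2}
The fragment $\calF$ consists of the c-formulas $A\sif_i B$ and $A\nsif_i B$ in which $A$ and $B$ are conjunctions of variables, possibly empty, and $i$ is $\infty$ or a level at most $\Pi^1_1$. We identify a conjunction with its set of variables. The rules for $\calF$ are (I), (W), (HS), and $(\land)$, restricted to $\calF$, and the following.
\begin{center}
\begin{tabular}{rp{3.9in}}
Form: & From $A\sif_\alpha P$, deduce $A\sif P$, when the form of $P$ is at most $\alpha$.\\
M: & From $A\sif_\alpha B$, deduce $A\land P\sif_\alpha B\land P$, when $P$ has form $\Pi^1_0$ and $\alpha\ge\Pi^1_0$.\\
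Am$_0$: & From $A\sif_{\Pi^1_0}B$ and $A\sif_{\Pi^1_0}C$, deduce $A\sif_{\Pi^1_0}B\land C$, when the variables of $B$ and $C$ have form at most $\Pi^1_1$.\\
Am$_1$: & From $A\sif_{\Pi^1_1}B$ and $B\sif_{\Pi^1_1}A$, deduce $A\sif_{\Pi^1_1}A\land B$.
\end{tabular}
\end{center}
\end{definition}

This fragment includes the fragments $\calF_1$ and $\calF_2$ of~\cite{MSS}. The rules are sound for interpretations that respect forms. Rule (Form) is immediate, (M) is a case of~\eqref{mont}, and (Am$_1$) follows from Lemma~\ref{amalg} with $\varphi=A\lor B$. For (Am$_0$), the $\Pi^1_1$ sentences $B$ and $C$ imply the arithmetical sentences $B[\varnothing]$ and $C[\varnothing]$, so $A$ implies both of these. The computable sets of a model of $A$ thus form a model of $B\land C$ with the same arithmetical theory.

\begin{theorem}[Completeness for $\calF$]\label{horn}
A finite c-theory $\Gamma$ in $\calF$ has a realization that respects forms if and only if it is not refutable with the rules of Definition~\ref{rules2}. In that case the sentences can be chosen to be true. The condition is decidable.
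\end{theorem}
\begin{proof}
Write $A\der_i B$ if $A\sif_i B$ has a derivation from $\Gamma$ that uses only the variables of $\Gamma$, and only the indices in $\Gamma$ together with $\Pi^1_0$, $\Pi^1_1$, and $\infty$. There are finitely many such formulas, so $\der_i$ is computable from $\Gamma$. Assume that $A\der_i B$ fails for each $A\nsif_i B$ in $\Gamma$. By soundness, all the claims follow once we construct a realization by true sentences that respects forms.

Let $\overline A=\{P:A\der P\}$, so that $A\der\overline A$. Let $W$ consist of the sets $\overline A$, each viewed as the valuation that makes exactly its members true.

\textbf{Step 1:} a coloring for each $x\in W$. Let $a$ be the set of variables of form $\Pi^1_0$ in $x$, and put
\[
K_x=\{y\in W: a\subseteq y\text{ and }x\der_{\Pi^1_0}y\}.
\]
Then $x\in K_x$, and by (Form) all members of $K_x$ have the same variables of form $\Pi^1_0$. Rule (M) gives:
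\begin{quote}
$(\dagger)$ If $y\in K_x$, $\alpha\in\{\Pi^1_0,\Pi^1_1\}$, and $y\der_\alpha B$, then $z=\overline{B\cup a}$ belongs to $K_x$ and $y\der_\alpha z$.
\end{quote}
Preorder $K_x$ by letting $y\le z$ mean $y\der_{\Pi^1_1}z$. The point $\overline a$ is greatest. By (Am$_1$), if $y$ and $z$ lie in one cluster, so does $\overline{y\cup z}$. Each cluster therefore has a largest member under inclusion, which we take as its leader. By (Am$_0$) and $(\dagger)$, some $y_0\in K_x$ contains every variable of form $\Pi^1_1$ that occurs in any member of $K_x$. Adjoin a new point, strictly below all the others, with color $y_0$, and let each old point be its own color. Theorem~\ref{real} now gives a coloring $c_x$.

This coloring respects forms. Variables of form $\Pi^1_0$ are constant. By (Form) and the choice of $y_0$, a variable of form $\Pi^1_1$ holds on a downward closed set of points, so Theorem~\ref{real}(a) applies. Theorem~\ref{real}(b) covers the remaining variables. By $(\dagger)$ and Theorem~\ref{real}(c) and (d), the coloring makes true all positive formulas of $\Gamma$ with level $\Pi^1_1$ or $\Pi^1_0$. Also, every consistent arithmetical sentence has a model of color $x$.

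\textbf{Step 2:} combining the colorings. List all the negative formulas of $\Gamma$ as $A_j\nsif_{i_j}B_j$ for $1\le j\le r$, and put $x_j=\overline{A_j}$. If $i_j$ is a level at most $\Pi^1_0$, let $\alpha_j=i_j$ and $U_j=\{y\in W:x_j\der_{\alpha_j}y\}$. Otherwise let $\alpha_j=\Pi^0_1$ and $U_j=W$. Take $\rho_j,R_j$ from Lemma~\ref{regions}, with $T=\RCA$ and $\Lambda$ the set of levels in $\Gamma$. Put
\[
R_0=\bigvee_{j\ge1}(\rho_j\land\lnot R_j),\qquad U_0=W.
\]
Choose $N$ so that $\Sigma^0_N$ contains every $R_j$, and so that $N\ge n$ whenever $\Pi^0_n\in\Lambda$. Lemma~\ref{dial}, applied to a truth formula for $\Sigma^0_N$, gives arithmetical partitions $(\varphi^j_x)_{x\in U_j}$.

Color the models of $R_j\land\varphi^j_x$ by $c_x$. In the remaining models, which satisfy no $\rho_j$ and include the standard model, make all variables true. The cases are arithmetical, so forms are respected. For $x\in U_j$ we have $K_x\subseteq U_j$. Thus models of $R_j$ have colors in $U_j$, and each $\Sigma^0_N$ sentence consistent with $R_j$ holds in models of $R_j$ of every color in $U_j$.

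\textbf{Step 3:} verification. All colors lie in $W$, so the implications of $\Gamma$ are true. The positive formulas with level $\Pi^1_0$ or $\Pi^1_1$ are true by Step~1 and~\eqref{mont}. Suppose that $A\sif_{\Pi^0_n}B$ is in $\Gamma$, and that $\sigma\in\Sigma^0_n$ holds in a model of $A$. If the model satisfies no $\rho_j$, it satisfies $B$. Otherwise it satisfies some $R_j$. If $U_j=W$ or $\alpha_j\le\Pi^0_n$, then $\overline B\in U_j$. In the remaining case, $\sigma$ is consistent with $R_0$ by Lemma~\ref{regions}(b). Either way, $\sigma$ has a model of color $\overline B$.

Finally, consider $A_j\nsif_{i_j}B_j$. There is a model of $R_j\land\varphi^j_{x_j}\land\psi_{x_j}$, where $(\psi_y)$ is the partition defining $c_{x_j}$. Its color is $x_j$, so it satisfies $A_j$. If $i_j=\infty$, it fails to satisfy $B_j$. If $i_j\le\Pi^1_0$, let $\sigma=R_j$, and if $i_j=\Pi^1_1$, let $\sigma=R_j\land\varphi^j_{x_j}\land\bigvee_{y\ge x_j}\psi_y$. In these two cases $\sigma$ holds in that model and $\lnot\sigma$ belongs to the level $i_j$. Every model of $\sigma$ has a color $y$ with $x_j\der_{i_j}y$. No such $y$ includes $B_j$, since $A_j\der_{i_j}B_j$ fails. So $\sigma$ is consistent with $A_j$ and not with $B_j$.
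\end{proof}

\end{document}
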